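# The Exact Inefficiency of GSP Ad Auctions with Price Displaying

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparison websites auction their ad slots and show a selling price inside every ad, so that a cheap offer takes clicks away from the others. Castiglioni et al. (2022) studied these auctions when advertisers choose both prices and bids and do not overbid. With $m\ge 2$ slots and GSP payments, they proved that the *Price of Stability* (PoS) for the social welfare is at least $2$ and that the *Price of Anarchy* (PoA) is at least $m$, with no upper bound for either.

We determine both quantities for every $m\ge 2$. For pure Nash equilibria without overbidding, with ties broken in a fixed order, the worst-case PoS and PoA coincide. Their value is $2+\sqrt2$ for two slots. For $m\ge3$, it is the value of an explicit concave program and lies between $m+1.65$ and $m+1.66$. For coarse correlated equilibria without overbidding and $m\ge3$, we also find the exact PoA, which is $m+\ln m+O(1)$. Finally, we extend the known zero-revenue result for pure equilibria of VCG and GSP to all individually rational, non-negative payments, as long as the allocation maximizes the declared welfare.

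## Introduction

A traveler who looks for a room on a comparison website sees several sponsored offers side by side, each with its price. Every advertiser therefore makes two decisions: what to charge the customer and what to bid for a slot. The first decision affects her competitors, since their ads look worse next to a cheaper one.

Castiglioni et al. (2022) model this effect by letting the click probability of an ad depend on its own price and on the lowest price on the page. They analyze mechanisms that take prices and bids as given and maximize the declared welfare. For VCG payments without overbidding, their results are tight: the PoS for the social welfare is $1$, and the PoA is the number $m$ of slots. For GSP payments, they give the lower bounds $2$ and $m$, respectively. This leaves open whether the best GSP equilibrium is within a constant factor of the optimum, and whether the PoA is finite at all. They also show that the PoS for the revenue is unbounded under both rules.

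Without prices, the PoA of GSP is a small constant (Lucier and Paes Leme 2011; Caragiannis et al. 2015). Other externalities among ads are considered by Giotis and Karlin (2008) and Farina and Gatti (2017). Bachrach et al. (2014) show that GSP can lose its symmetric equilibria when the publisher also chooses a page template. Later work on price displaying addresses different questions. Li and Lei (2023) design incentive-compatible single-slot auctions, and Innocente (2022) studies the convergence of bidding strategies. We know of no improvement to the bounds above.

We close both gaps for GSP. The worst-case PoS and PoA equal the same number $R_m$, with $R_2=2+\sqrt2$ and $m+1.65<R_m<m+1.66$ for $m\ge3$. Hence the *best* GSP equilibrium can be less efficient than *every* VCG equilibrium of the same instance. As in the earlier work, these statements concern pure equilibria with complete information and no overbidding. The lower bound on the PoS holds for every fixed tie-breaking order.

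For $m\ge 3$, we also determine the PoA over coarse correlated equilibria, where the excess over $m$ becomes logarithmic. Finally, we show that the revenue loss cannot be repaired by other individually rational, non-negative payments while keeping the allocation rule.

Our proofs build on several known ideas. From Castiglioni et al. (2022) we take the deviation to an advertiser's stand-alone price, qualities that vanish above the minimum price, and price cuts as a way to lower GSP payments. Averaging over shaded bids is a standard tool (Lucier and Paes Leme 2011; Syrgkanis and Tardos 2013). The cycle of price changes that removes the efficient equilibria resembles an Edgeworth cycle (Maskin and Tirole 1988).

## Formal Model

We use the model of Castiglioni et al. (2022). There are $n$ agents and $m\ge2$ slots with *prominences* $\lambda_1\ge\dots\ge\lambda_m>0$. Rescaling, we let $\lambda_1=1$, and we write $\rho=\lambda_2$.

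Agent $i$ has a cost $c_i\ge0$ and a conversion probability $\alpha_i$. At price $p_i$, her *gain* per click is $\alpha_i(p_i-c_i)$. Her *quality* is $q_i(p_i,p_{\min})\in[0,1]$, where $p_{\min}$ is the lowest displayed price. It is non-increasing in the first argument and non-decreasing in the second. Her *value* in slot $j$ is $\lambda_jq_i(p_i,p_{\min})\alpha_i(p_i-c_i)$, and her *utility* is her value minus her payment. Her stand-alone value
$$v_i^*=\max_p\, q_i(p,p)\,\alpha_i(p-c_i)$$
is assumed to be attained at some price $p_i^*\ge c_i$.

The *social welfare* $\mathrm{SW}$ is the sum of the values, and $\mathrm{OPT}$ is its maximum over allocations and prices. If an optimal solution puts agent $i_j$ in slot $j$, monotonicity gives
$$\mathrm{OPT}\le\sum_{j=1}^m\lambda_jv^*_{i_j}.\tag{1}$$
An empty slot is counted as holding an agent with zero value and zero utility.

## Mechanisms

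Agent $i$ submits a price $p_i\ge c_i$ and a declared gain $b_i\ge0$. Agents do not *overbid*: they are restricted to $b_i\le\alpha_i(p_i-c_i)$. As in Castiglioni et al. (2022), this restriction also applies to deviations. A bid is *truthful* if equality holds.

Given a set of at most $m$ agents with lowest price $p_{\min}$, the *score* of agent $i$ is $q_i(p_i,p_{\min})b_i$. If the scores in the set are $s_1\ge s_2\ge\cdots$, its *declared welfare* is $\sum_j\lambda_js_j$. Mechanism $\mathcal M_{\rm I}^{\rm GSP}$ displays a set of maximum declared welfare, ranked by score. Ties are broken by an arbitrary fixed order on sets and an arbitrary fixed order on agents.

An undisplayed agent is *eligible* if her price is at least $p_{\min}$. The agent in slot $j$ pays $\lambda_js_{j+1}$. Here the score that follows the last displayed one is the highest score of an eligible agent, or $0$ if there is none. By optimality, this score does not exceed the last displayed score, and it is $0$ if a slot is empty. Padding with zeros, we always have $s_1\ge\dots\ge s_{m+1}\ge0$.

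Mechanism $\mathcal M_{\rm I}^{\rm VCG}$ uses the same allocation with VCG payments. Mechanism $\mathcal M_{\rm D}^{\rm VCG}$ is the direct VCG mechanism, which also chooses the prices.

## Performance of the Indirect Mechanisms

Unless stated otherwise, an equilibrium is a pure Nash equilibrium. The PoS and the PoA of an instance are the ratios $\mathrm{OPT}/\mathrm{SW}$ at its best and worst equilibrium. Those of a mechanism are the suprema over all instances with $m$ slots, any number of agents, $\mathrm{OPT}>0$, and at least one equilibrium.

Our bounds are expressed through one function. For $r\ge1$ and $H,u\ge0$, let
$$A(r)=\frac{2r}{2r-1},\qquad B(r)=\frac{1+2r\ln r}{2r-1},\qquad \Phi(H,u)=\inf_{r\ge1}\big[A(r)H+B(r)u\big].$$
The function $\Phi$ is concave, non-decreasing, and homogeneous of degree one, and $\Phi(H,0)=H$. The derivative of the bracket with respect to $r$ has the sign of $u(2r-2-\ln r)-H$. Hence, for $H,u>0$,
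$$\Phi(H,u)=(2r-1)u=H+u+u\ln r,\qquad\text{where } r>1 \text{ solves } 2r-2-\ln r=H/u.\tag{2}$$

Set $R_2=2+\sqrt2$. For $m\ge3$, set
$$R_m=\sup\Big\{\sum_{j=1}^m\Phi(S,d_j+e_j)\ :\ d,e\in\mathbb R^m_{\ge0},\ \ S=\sum_j j\,d_j,\ \ S+\sum_je_j=1\Big\}.\tag{3}$$
Finally, let $C_m=\Phi(m,1)$. By (2), it is the solution larger than $1$ of $C=m+1+\ln\frac{C+1}2$, so $C_m=m+\ln m+O(1)$.

**Theorem 1.** *For every $m\ge2$, when agents do not overbid and ties are broken in a fixed order, the PoS and the PoA for the social welfare of $\mathcal M_{\rm I}^{\rm GSP}$ are both equal to $R_m$.*

This follows from Theorems 2 and 3 below. Proofs not given in this section are in the appendix.

**Proposition 1.** *For every $m\ge3$, we have $m+1.65<R_m<m+1.66$.*

| | PoS | PoA |
|---|---|---|
| $\mathcal M_{\rm I}^{\rm VCG}$ (Castiglioni et al. 2022) | $1$ | $m$ |
| $\mathcal M_{\rm I}^{\rm GSP}$ (Castiglioni et al. 2022) | $\ge2$ | $\ge m$ |
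| $\mathcal M_{\rm I}^{\rm GSP}$, $m=2$ (this paper) | $2+\sqrt2$ | $2+\sqrt2$ |
| $\mathcal M_{\rm I}^{\rm GSP}$, $m\ge3$ (this paper) | $R_m=m+1.65\ldots$ | $R_m=m+1.65\ldots$ |

*Table 1: Inefficiency for the social welfare of pure equilibria without overbidding.*

### Price of Stability for the Social Welfare

We begin with the lower bound.

**Theorem 2.** *For every $m\ge2$ and every fixed tie-breaking order, the PoS for the social welfare of $\mathcal M_{\rm I}^{\rm GSP}$ without overbidding is at least $R_m$. This holds even if all prominences equal $1$ and every demand curve $p\mapsto q_i(p,p)$ is non-increasing.*

In the construction, $m$ sellers charge an inefficiently high price. A seller who moves alone to an efficient price is displayed next to cheap rivals, who take part of her clicks and set her payment. If instead all sellers charge efficient prices, one further agent forces them to bid high. Then some seller always gains, either by raising her price or by undercutting the others. Only inefficient equilibria remain.

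### Price of Anarchy for the Social Welfare

For the upper bound, we follow the outcome as a deviating agent raises her bid from zero to her true gain. Fix a bid profile whose displayed set has declared welfare $H$, an agent $i$, and a price $p\ge c_i$. For $\beta\in[0,1]$, let her deviate to $(p,\beta\alpha_i(p-c_i))$. Let $G(\beta)$ be the resulting maximum declared welfare, and let $U(\beta)$ be her utility.

**Lemma 1.** *For every $\tau\in[0,1)$,*
$$G(\tau)\le H+\int_0^\tau\frac{U(\beta)}{1-\beta}\,d\beta,\tag{4}$$
$$G(1)\le\frac{2G(\tau)}{1+\tau}+\int_\tau^1\frac{2\,[U(\beta)+(1-\rho)H]}{(1+\beta)^2}\,d\beta.\tag{5}$$

*Proof.* Let $y(\beta)$ be her value, $\pi(\beta)$ her payment, and $D(\beta)$ the contribution of the other agents to the declared welfare. Then $G=D+\beta y$ and $U=y-\pi$. The function $G$ is the maximum of finitely many affine functions, one per allocation. So it is continuous and piecewise affine, and $G'=y$ outside a finite set.

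Every set without $i$ has declared welfare at most $H$, and removing agents from a set never lowers the remaining scores. Therefore $D\le H$, and in particular $G(0)\le H$.

Her payment is at most her declared value $\beta y$. Thus $U\ge(1-\beta)G'$, and integration gives (4).

Next, we claim that $\pi\le D+(1-\rho)H$. This is trivial if she is not displayed. If she is in a slot $k\ge2$, then $\pi\le s_1\le D$. If she is in slot $1$, then $\pi=s_2$, with $\rho s_2\le D$ and $s_2\le H$. This proves the claim.

It follows that $U+(1-\rho)H\ge y-D=(1+\beta)G'-G$. The right-hand side is $(1+\beta)^2$ times the derivative of $G/(1+\beta)$, and integration gives (5). ∎

Letting $\tau\to1$ in (4) gives a fact needed for Theorem 2.

**Corollary 1.** *In an equilibrium, an agent with zero utility cannot strictly increase the maximum declared welfare by bidding truthfully at any price.*

**Theorem 3.** *For every $m\ge2$, the PoA for the social welfare of $\mathcal M_{\rm I}^{\rm GSP}$ without overbidding is at most $R_m$.*

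*Proof.* Fix an equilibrium with declared welfare $H$ and social welfare $W$. Let $e_j\ge0$ be the true value minus the declared value of the agent in slot $j$, with $e_j=0$ for an empty slot. Let $d_j=\lambda_j(s_j-s_{j+1})$. The utility in slot $j$ is $d_j+e_j$, and undisplayed agents have utility $0$. Moreover,
$$W=H+\sum_je_j,\qquad \sum_jj\,d_j\le\sum_j(\lambda_1+\dots+\lambda_j)(s_j-s_{j+1})\le H.\tag{6}$$
We apply Lemma 1 to an agent $i$ with utility $u_i$, at price $p_i^*$. Then $G(1)\ge v_i^*$ and $U\le u_i$.

**Three or more slots.** Substituting (4) into (5) with $\tau=1-1/r$ gives, for every $r\ge1$,
$$v_i^*\le A(r)H+B(r)u_i+(1-\rho)(A(r)-1)H.\tag{7}$$
Choose any $r_1,\dots,r_m\ge1$, and put $T_j=A(r_j)H+B(r_j)u_{i_j}$. Since $A\le2$, we have $v^*_{i_1}\le T_1+(1-\rho)H$. For $j\ge2$, since $\lambda_j\le\rho\le 1$ and $T_j\ge A(r_j)H$,
$$\lambda_jv^*_{i_j}\le\rho T_j+(1-\rho)(A(r_j)-1)H\le T_j-(1-\rho)H.$$
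By (1), $\mathrm{OPT}\le\sum_jT_j$. Taking the infimum over each $r_j$ yields
$$\mathrm{OPT}\le\sum_{j=1}^m\Phi(H,u_{i_j}).\tag{8}$$
Only displayed agents can have positive utility, so the right-hand side is at most $\sum_j\Phi(H,d_j+e_j)$. By (6), we can increase $d_1$ until $\sum_jjd_j=H$. Homogeneity and (3) then give $\mathrm{OPT}\le R_mW$.

**Two slots.** We first show that $G(\beta)\le H+\beta u_i$ whenever the deviator is not in slot $1$. If she is not displayed, then $G=D\le H$. If she is in slot $2$, then $D+\pi=s_1+\rho s_3\le H$, because the agents with scores $s_1$ and $s_3$ could be displayed together. Hence $y\le u_i+H-D$, and
$$G\le D+\beta(H-D)+\beta u_i\le H+\beta u_i.$$

Let $\tau$ be the largest $\beta\in[0,1]$ with $G(\beta)\le H+\beta u_i$. We claim that
$$v_i^*\le H+u_i+\min\Big\{\tau u_i,\ \frac{1-\tau}{1+\tau}H+(1-\rho)H\Big\}.\tag{9}$$
This is clear if $\tau=1$, so let $\tau<1$. The second bound in the minimum follows by substituting $G(\tau)\le H+\tau u_i$ into (5).

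For the first bound, take $\beta>\tau$. She is then in slot $1$, so $D(\beta)=\rho\,\pi(\beta)$. The intercepts $D$ of the supporting lines of the convex function $G$ are non-increasing on $[0,1]$, so $\pi(1)\le\pi(\beta)$. Using $\pi(\beta)\le\beta y(\beta)$, we obtain
$$G(1)=y(1)+\rho\pi(1)\le u_i+(1+\rho)\pi(\beta)\le u_i+G(\beta).$$
Letting $\beta\downarrow\tau$ completes the proof of (9).

Now $\min\{\tau,\frac{1-\tau}{1+\tau}\}\le\sqrt2-1$, and $u_i,H\le W$. By (9), the stand-alone values of the agents in slots $1$ and $2$ are at most, respectively,
$$T_1=H+d_1+e_1+(\sqrt2-1)W+(1-\rho)H,\qquad T_2=H+2(d_2+e_2).$$
Every other agent has $v_i^*\le H\le\min\{T_1,T_2\}$. By (1) and (6),
$$\mathrm{OPT}\le T_1+T_2-(1-\rho)H\le3H+2(W-H)+(\sqrt2-1)W\le(2+\sqrt2)W.\qquad∎$$

A *coarse correlated equilibrium* is a distribution over bid profiles in which no agent gains in expectation by switching to a fixed bid. This notion includes mixed equilibria and the limits of no-regret learning. Correlation allows the utility to be spread evenly among the agents, which makes the inefficiency larger.

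**Theorem 4.** *Without overbidding, every coarse correlated equilibrium of $\mathcal M_{\rm I}^{\rm GSP}$ satisfies $\mathrm{OPT}\le C_m\,\mathbb E[\mathrm{SW}]$. For every $m\ge3$, the factor $C_m$ is tight.*

### Price of Stability for the Revenue

Castiglioni et al. (2022, Theorem 10) give an instance in which all equilibria under VCG or GSP payments have zero revenue. Their price-matching argument can be made independent of the payment rule.

**Theorem 5.** *For every $m\ge2$, there is a two-agent instance on which $\mathcal M_{\rm D}^{\rm VCG}$ has positive revenue and the following holds. Consider any mechanism that:*

- *receives from each agent a price, a declared gain, and possibly further messages;*
- *maximizes the declared welfare at the submitted prices;*
- *charges each agent an amount between $0$ and her declared value.*

*Then every pure equilibrium has zero revenue, whether or not overbidding is allowed.*

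Castiglioni et al. recover the revenue of $\mathcal M_{\rm D}^{\rm VCG}$, under additional assumptions, by asking for one more price and sometimes displaying no ads. Theorem 5 shows that, for general qualities, extra information cannot suffice without some change to the allocation rule.

## Conclusions and Future Work

When prices are displayed and agents do not overbid, the worst-case PoA of GSP exceeds that of VCG by less than $1.66$. The two rules differ much more in their best pure equilibria. VCG always has an efficient one, whereas equilibrium selection gives GSP no worst-case improvement.

Two questions remain open. The first is the exact PoA over coarse correlated equilibria with two slots. The second is the PoS over mixed equilibria, to which Theorem 2 does not apply.

## Appendix: Omitted Proofs

### Proof of Theorem 2

**Ladders.** For $H,u>0$, a *ladder* consists of $L\ge0$ and numbers $u=x_0<\dots<x_L$ and $H=D_0>\dots>D_L>0$ such that, for $1\le k\le L$,
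$$1-\frac u{x_k}<\beta_k:=\frac{D_{k-1}-D_k}{x_k-x_{k-1}}<1,\qquad D_k\ge x_k-u.\tag{10}$$
We call the indices $k$ its *rungs* and $w=D_L+x_L$ its *height*. Since $\beta_k<1$, the sums $D_k+x_k$ increase with $k$. Thus $H+u\le D_k+x_k\le w$.

**Lemma 2.** *There are ladders whose height is arbitrarily close to $\Phi(H,u)$ and in which $D_1,\dots,D_L$ avoid any given finite set.*

*Proof.* Take $r$ from (2) and $X\in(u,ru)$. Let $x_0,\dots,x_L$ be a fine partition of $[u,X]$. Choose each $\beta_k$ slightly above $1-u/x_k$, and let these choices define $D_1,\dots,D_L$. As the mesh and the slack vanish, $D_L$ tends to
$$H-\int_u^X\Big(1-\frac ux\Big)dx=H-(X-u)+u\ln\frac Xu>X-u.$$
The inequality holds because $X<ru$. So all inequalities in (10) eventually hold strictly, and they survive a small perturbation of $D_1,\dots,D_L$. The height tends to $H+u+u\ln(X/u)$, which tends to $\Phi(H,u)$ as $X\uparrow ru$. ∎

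**Parameters.** Choose $d_j>0$ and $e_j\ge0$ for $j=1,\dots,m$. Put
$$s_j=\sum_{k\ge j}d_k,\qquad s_{m+1}=0,\qquad S=\sum_js_j=\sum_jjd_j,\qquad u_j=d_j+e_j.$$
Choose $H\in(S-\min_jd_j,\,S)$. For each $i\le m$, choose a ladder $(x^i_k,D^i_k)_k$ for $(H,u_i)$, of height $w_i$, so that all numbers $D_k^i$ with $k\ge1$ are distinct. Since $s_{i+1}\le S-d_i<H$, we have
$$s_i+e_i=s_{i+1}+u_i\le H+u_i\le w_i.\tag{11}$$

With each rung $k\ge1$ of ladder $i$ we associate a *team* of agents called *decoys*. It has one decoy of *worth* $x^i_k-u_i$ and one of worth $D^i_k-(x^i_k-u_i)$, the latter being omitted if her worth is zero. All ladders share one team for rung $0$, consisting of a single decoy of worth $H$. We require every team to have at most $m-1$ members, which is automatic if $m\ge3$.

Let $K$ be the number of teams. Number them $1-K,\dots,0$ in decreasing order of total worth. For $\ell\le0$, let $k_i(\ell)$ be the last rung of ladder $i$ whose team has number at most $\ell$. By construction:

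> $(*)$ The total worth of team $\ell$ is at most $D^i_{k_i(\ell)}$, with equality only if it is the team of that rung.

Let $\Omega=\sum_iw_i$ and $\bar\kappa=\max_{i,k}x^i_k/w_i<1$. Choose first $\theta$, and then $h_1,\dots,h_4$, such that $\max\{\bar\kappa,7/9\}<\theta<h_1<h_2<h_3<h_4<1$ and
$$2(1-\theta)\Omega<\min_iu_i,\tag{12}$$
$$(1-h_1)\Omega<\tfrac H2\min\{1-\theta,\ \theta-\bar\kappa\}.\tag{13}$$
These numbers can be taken arbitrarily close to $1$.

**Setting.** All prominences and conversion probabilities equal $1$. The *band* of a price $p>0$ is $\lceil p\rceil-K$, and the *top* of band $a$ is the price $K+a$. The *level* of a non-empty set of agents is the band of its lowest price. The quality of agent $i$ with a price in band $a$, at level $\ell\le a$, is
$$\frac{g_i(a)\,\kappa_i(a,\ell)}{K+a-c_i}.$$
There are three kinds of agents. Unlisted values of $g$ and $\kappa$ are zero.

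- *Sellers* $i=1,\dots,m$ have cost $K+\frac12$. In band $5$, they have $g_i(5)=s_i+e_i$ and $\kappa_i(5,5)=1$. For $1\le a\le4$, they have $g_i(a)=h_aw_i$ and
$$\kappa_i(a,\ell)=\begin{cases}x^i_{k_i(\ell)}/w_i&\text{if }\ell\le0,\\ \theta&\text{if }\ell=1\text{ and }a\ge3,\\ 1&\text{otherwise.}\end{cases}$$
- A *decoy* of team $a$ has cost $K+a-\frac12$. Her $g(a)$ equals her worth, and $\kappa(a,a)=1$.
- One *entrant* has cost $K+\frac52$. She has $g(3)=H/2$, with $\kappa(3,\ell)=1$ for $1\le\ell\le3$. She also has $g(4)=H$, with $\kappa(4,4)=1$.

On feasible prices, each $\kappa_i$ is non-increasing in $a$ and non-decreasing in $\ell$. Each ratio $g_i(a)/(K+a-c_i)$ is non-increasing in $a$; for sellers, this uses $h_a>7/9$ and (11). So the qualities are monotone as required, and the demand curves are non-increasing.

Multiplying all qualities by a common constant puts them in $[0,1]$ without changing incentives or ratios, and we suppress this constant. For the unused arguments with $p<c_i$ or $p<p_{\min}$, set the quality to $1$, and place the price $0$ in the lowest band.

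Call $z_i=g_i(a)b_i/(K+a-c_i)$ the *strength* of a bid in band $a$. We use three immediate facts.

1. The score of agent $i$ is $\kappa_i(a,\ell)z_i$, and $z_i\le g_i(a)$.
2. Her value when displayed is at most $\kappa_i(a,\ell)g_i(a)$. At the top of the band, equality holds and every strength in $[0,g_i(a)]$ is available.
3. The decoys and the entrant together contribute at most $H$ to the declared welfare of any set.

**Social welfare of the optimal allocation.** Displaying all sellers at the top of band $4$ shows that $\mathrm{OPT}\ge h_4\Omega$.

**Existence of an equilibrium.** Let seller $i$ bid strength $s_i$ at the top of band $5$. Let each decoy of team $a$ bid truthfully at the top of band $a$, and let the entrant bid zero. Sets of level at most $4$ have declared welfare at most $H<S$. So the sellers are displayed, and seller $i$ has utility $s_i+e_i-s_{i+1}=u_i$.

A decoy or the entrant has positive value only at levels at most $4$, and no deviation of hers makes such a level win. A seller $i$ has no value above band $5$, so two deviations remain.

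*Band $5$, with strength $z$.* She has positive value only if she is displayed at level $5$, in which case all sellers are displayed. The decoy of rung $0$ alone yields $H$, so this requires $S-s_i+z\ge H$. Hence $z>s_i-d_i=s_{i+1}$. She then pays at least $s_{i+1}$, and her utility is at most $u_i$.

*Bands $1$ to $4$, with strength $\beta w_i$.* Here $\beta\le h_4<1$. We drop the superscript $i$ from her ladder. For every rung $k$, the set formed by her and the team of that rung is feasible and has declared welfare $D_k+\beta x_k$. A set of positive level containing her has declared welfare $\beta w_i<D_L+\beta x_L$, so it is not chosen.

Thus, if she is displayed, the level is some $\ell\le0$. Let $k=k_i(\ell)$. By $(*)$ and optimality, the whole team of rung $k$ is displayed, and $k$ maximizes $D_k+\beta x_k$. Her value is at most $x_k$, which equals $u_i$ if $k=0$.

If $k\ge1$, comparison with rung $k-1$ gives $\beta\ge\beta_k$. By (10), her score $\beta x_k$ strictly exceeds $x_k-u_i$, which is the score of a displayed decoy. She therefore pays at least $x_k-u_i$, and her utility is again at most $u_i$.

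Hence the profile is an equilibrium.

**Best social welfare with $\mathcal M_{\rm I}^{\rm GSP}$.** We show that no equilibrium displays a set of level at most $4$. Suppose that one does.

*Step 1: every seller is displayed, with a price in bands $1$ to $4$.* Let $Z$ be the set of sellers with this property, and let $z(Z)$ be their total strength. The current declared welfare is at most $z(Z)+H$. A seller $j\notin Z$ has zero utility. If she bids truthfully at the top of band $4$, then $Z\cup\{j\}$ has declared welfare at least
$$\theta\big(z(Z)+h_4w_j\big)\ge z(Z)+w_j-2(1-\theta)\Omega>z(Z)+H,$$
by (11) and (12). This contradicts Corollary 1. So the sellers fill all slots, and the level is in $\{1,2,3,4\}$.

*Step 2: either the level is $4$, or the level is $3$ and the entrant bids in band $4$.* In each other case, one seller makes the following move, going to the top of her new band.

| Case | Move | New strength |
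|---|---|---|
| (a) level $1$, some seller in band $3$ or $4$ | from that band to band $2$ | $\theta z_i$ |
| (b) level $1$, no seller in band $3$ or $4$ | from band $1$ to band $2$ | $z_i$ |
| (c) level $2$ | from band $2$ to band $3$ | $z_i$ |
| (d) level $3$, entrant not in band $4$ | from band $3$ to band $4$ | $z_i$ |

None of these moves is an overbid, since $\theta<h_1<\dots<h_4<1$.

No move increases a score in any set. For the mover's own score, this follows directly from the definition of $\kappa_i$. For the other scores, note that in (a) no level rises. In (b), (c), and (d), a level can rise only from $1$ to $2$, from $2$ to $3$, and from $3$ to $4$, respectively. The first rise affects only sellers in bands $3$ and $4$, the second affects nobody, and the third affects only an entrant in band $4$. The case assumptions exclude these agents.

In the set of all sellers, every score is unchanged. So this set is still a maximizer, and no new maximizer appears. Because the tie-breaking orders are fixed, it is still displayed, in the same order. The lowest displayed price does not fall, so no agent becomes eligible, and no eligible agent's score rises. Thus the mover's payment does not increase.

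Her value increases strictly. In (a), it goes from at most $\theta w_i$ to $h_2w_i$. In a move from band $a$ to band $a+1$, it goes from at most $h_aw_i$ to $h_{a+1}w_i$. Each case therefore contradicts equilibrium.

*Step 3: the first-ranked seller gains by undercutting.* All sellers are now in bands $3$ and $4$, and their scores equal their strengths. Let $i$ be the seller in slot $1$. Let $\sigma$ be the second score, which is her payment. Let $Y\ge\sigma$ be the total strength of the other sellers.

The entrant could bid truthfully in the band equal to the current level and replace the last seller without changing the level. By Corollary 1, $\sigma\ge H/2$ at level $3$, and $\sigma\ge H$ at level $4$. By Step 2, the entrant's actual bid therefore has score at most $\sigma/2\le\theta\sigma$ when evaluated at level $1$.

Let $i$ bid truthfully at the top of band $1$. The set of all sellers then has declared welfare $h_1w_i+\theta Y$. It strictly beats two kinds of sets.

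- A set without $i$ has declared welfare at most $Y+H$, which is smaller by (11) and (12).
- A set containing $i$ of level $\ell\le0$, with $k=k_i(\ell)$, has declared welfare at most
$$D^i_k+h_1x^i_k+\bar\kappa Y\le h_1w_i+(1-h_1)H+\bar\kappa Y.$$
This is smaller by (13), since $H\le\Omega$ and $Y\ge H/2$.

So $i$ is displayed at level $1$, with value $h_1w_i$. Every other displayed or eligible agent has score at most $\theta\sigma$. Her new utility is thus at least $h_1w_i-\theta\sigma$, while her old utility was at most $w_i-\sigma$. By (13), her gain is at least
$$(1-\theta)H/2-(1-h_1)w_i>0,$$
a contradiction.

Consequently, in every equilibrium only sellers in band $5$ can have positive value. Hence $\mathrm{SW}\le S+\sum_je_j$, and the PoS of the instance is at least
$$\frac{h_4\sum_iw_i}{S+\sum_je_j}.\tag{14}$$

**Choice of the parameters.** Let $m\ge3$. Take any feasible point of (3), and add $\eta>0$ to every $d_j$. This does not decrease the objective, and it makes the denominator of (14) equal to $1+O(\eta)$. By Lemma 2, each $w_i$ can be made arbitrarily close to $\Phi(H,u_i)\ge(H/S)\Phi(S,u_i)$. Letting $h_4\to1$, $H\to S$, and $\eta\to0$ gives the bound $R_m$.

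Let $m=2$. Take $d_1=1-2\eta$, $d_2=\eta$, $e_1=e_2=0$, and $H=1-\eta/2$. Seller $2$ receives the ladder with $L=0$. For a fixed $D\in(1/2,1/\sqrt2)$, seller $1$ receives the ladder with $L=1$, $D_1=D$, and $x_1=D+u_1$. Conditions (10) hold for small $\eta$, because
$$\frac D{1+D}<\frac{1-D}D<1.$$
Every team has one member, as required. As $\eta\to0$ and $h_4\to1$, the ratio (14) tends to $(1+2D)+1$. Letting $D\uparrow1/\sqrt2$ gives $2+\sqrt2$. ∎

### Proof of Proposition 1

**Lower bound.** Let $(r_1,r_2,r_3)=(1.93,\,10,\,40)$ and $d_j=1/(2r_j-2-\ln r_j)$ for $j\le3$. Set all other variables in $d$ and $e$ to zero. Direct evaluation gives
$$d_1+2d_2+3d_3<0.9995,\qquad\sum_{j\le3}d_j(1+\ln r_j)>1.651.$$
By (2), $\sum_{j\le m}\Phi(1,d_j)>m+1.651$. Increasing $d_1$ until $S=1$ gives a feasible point of (3) with at least this value.

**Upper bound.** Let $(r_1,\dots,r_4)=(1.973,\,10.25,\,40,\,145)$, and let $r_j=2\exp(j)$ for $j\ge5$. The first four values $B(r_j)$ are below $1.2497$, $2.498$, $3.749$, and $4.998$. For $j\ge5$,
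$$B(r_j)=\ln r_j+\frac{1+\ln r_j}{2r_j-1}<j+1.$$
Thus $B(r_j)\le\min\{5j/4,\ j+1\}$ for all $j$. Moreover,
$$\sum_{j\ge1}(A(r_j)-1)<0.3395+0.0513+0.0127+0.0035+0.0027=0.4097,$$
where the last term bounds the tail by a geometric series. The objective of (3) is therefore at most
$$(m+0.4097)S+\tfrac54\sum_jjd_j+(m+1)\sum_je_j\le m+1.6597.\qquad∎$$

### Proof of Theorem 4

**Upper bound.** Lemma 1 holds for every bid profile. Take expectations in (4) and (5), and use $\mathbb E[U(\beta)]\le\mathbb E[u_i]$ for every fixed $\beta$. This gives (7), and hence (8), with $H$ and $u_i$ replaced by their expectations. The derivation of (8) needs only $m\ge2$.

Both $\mathbb E[H]$ and $\sum_i\mathbb E[u_i]$ are at most $\mathbb E[\mathrm{SW}]$. Therefore $\mathrm{OPT}\le(mA(r)+B(r))\,\mathbb E[\mathrm{SW}]$ for every $r\ge1$. The infimum of this factor is $C_m$.

**Setting.** Let $m\ge3$ and $\varepsilon\in(0,1/2)$. Put $H=1+\varepsilon/2$ and $u_i=u=(1-\varepsilon)/m$ for all $i$. Build the ladders, the teams, and the sellers' qualities in bands $1$ to $4$ as in the proof of Theorem 2. Omit the entrant.

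Above band $4$, seller $i$ now has positive quality only in band $4+i$ at level $4+i$, with $g_i(4+i)=1$ and $\kappa_i(4+i,4+i)=1$. She also has a *partner*, defined as a decoy of worth $\varepsilon$ in band $4+i$. These qualities satisfy both monotonicity assumptions of the model.

**Equilibrium.** The teams bid as before. Each seller and her partner use the top of band $4+i$. One pair, chosen uniformly at random, is *active* and bids truthfully, while the other pairs bid zero.

Since $1+\varepsilon>H$, the active pair is displayed. Its seller has utility $1-\varepsilon$, and its partner has utility $\varepsilon$. So each seller has expected utility $u$, and $\mathrm{SW}=1+\varepsilon$.

A team member cannot make her level win. Neither can a member of an inactive pair who deviates in the band of that pair, since $H>1$. An active partner already obtains her full worth for free. An active seller who deviates within band $4+i$ needs strength at least $H-\varepsilon>\varepsilon$ to make that level win, so she still pays $\varepsilon$.

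Finally, a seller who deviates to bands $1$ to $4$ obtains at most $u$ in every realization, by the corresponding argument in the proof of Theorem 2. All other deviations give zero value. Hence the distribution is a coarse correlated equilibrium.

**Social welfare of the optimal allocation.** As before, $\mathrm{OPT}\ge h_4\sum_iw_i$. By Lemma 2, the right-hand side can be made arbitrarily close to $m\Phi(H,u)\ge(1-\varepsilon)\Phi(m,1)$. Letting $\varepsilon\to0$ proves tightness. ∎

### Proof of Theorem 5

**Setting.** There are two agents with zero costs. All prominences and conversion probabilities equal $1$. If $p=p_{\min}\le2$, let $q_1(p,p_{\min})=1$ and $q_2(p,p_{\min})=1/\max\{1,p^2\}$. For all other $p\ge p_{\min}$, both qualities are zero.

**Revenue with $\mathcal M_{\rm D}^{\rm VCG}$.** The optimum displays both ads at price $2$, with values $2$ and $1/2$. Alone, agent $2$ would obtain value $1$ at price $1$. So agent $1$ pays $1/2$.

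**Revenue with the indirect mechanism.** Suppose that agent $i$ pays $\pi>0$ in an equilibrium. Bidding zero secures non-negative utility, so her value is positive and $0<p_i\le2$. Also $b_i>0$, because her payment is at most her declared value. Let $j$ be the other agent.

If $p_j\ne p_i$, then $j$ has zero value, and hence non-positive utility. Let her bid $(p_i,\varepsilon)$ with $0<\varepsilon<p_i$. Every maximizer of the declared welfare then displays both ads. Her utility is at least $q_j(p_i,p_i)(p_i-\varepsilon)>0$, a contradiction.

If $p_j=p_i$, let $i$ lower her declared gain to some $\varepsilon\in(0,\pi)$. Adding her ad to a set still strictly increases the declared welfare. So she remains displayed with the same value and pays at most $\varepsilon$, again a contradiction. ∎
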